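# The Sample Complexity of Meta Sparse Regression at Every Task Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In meta sparse regression, $T$ linear models in dimension $p$ share a support of size $k$, and each is observed through $l$ samples. Wang and Honorio showed that the Lasso on the pooled data makes no false selection once $T\gtrsim(k\log p)/l$, and they bounded its error. Under the same condition on $T$, for Gaussian designs with unknown incoherent covariance, we determine up to constants how large the common coefficients must be for exact support recovery. The threshold is governed by a Marchenko–Pastur equation and has a transition around $l=k$. It is attained in polynomial time, with no logarithmic loss. The pooled Lasso can miss it by a factor $\sqrt k$ or more, whatever its penalty.

## 1 Introduction

A learner who has few samples from a new task can still do well if earlier tasks have revealed which features matter. Wang and Honorio (2020) formalized this as **meta sparse regression**. Task $i$ has coefficient vector $w^*+\Delta_i$, where $w^*$ is $k$-sparse and $\Delta_i$ is a centered random perturbation on the same support. The goal is to find that support.

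Write $\sigma$ for the noise level and $s$ for the scale of an entry of $\Delta_i$ (their $\sigma_\epsilon$ and $\sigma_\Delta$). Their main theorem concerns the Lasso on the pooled data, with $Tl\gtrsim k\log p$ and
$$\lambda\gtrsim \sigma\sqrt{\frac{\log p}{Tl}}+s\sqrt{\frac{k^5l^3\log p}{T}}+\frac{s\sqrt{k^5l^3\log^3p}}{T}.$$
It states that no irrelevant feature is selected and that the $\ell_\infty$ error is $O(\lambda\sqrt k)$. Exact recovery follows when the smallest nonzero magnitude $w_{\min}$ in $w^*$ exceeds this error. As we recall it, the conference version (Wang and Honorio, 2021) lowers the error to order $\sqrt{(\sigma^2+ks^2)\log p/(Tl)}$ under a rotation-invariance assumption. Their lower bound treats the information in one sample as a constant, so it does not track $w_{\min}$, $\sigma$ or $s$.

Several neighbouring problems have been studied.

- **Joint support recovery.** Baron et al. (2009) use greedy methods, and Obozinski et al. (2011) use the group Lasso. Ramesh et al. (2019, 2021) obtain the tight order $(k/l)^2\log p$ for $l<k/2$ when every relevant coefficient has magnitude or variance bounded below. They leave $l$ near $k$ open in their model.
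- **Linear mixed models.** Fan and Li (2012) and Li et al. (2022) reweight each task by a proxy covariance. The latter paper identifies a resolvent trace as the effective sample size and observes that pooling can be suboptimal. Both are given the covariates that carry random effects, which here are the unknown support itself.
- **Shared subspaces.** Yang and Wu (2026) find transitions as the task size crosses the rank, with constants depending on both.

Our contribution is the minimax threshold for $w_{\min}$, with constants that do not depend on $p,k,l,T,\sigma,s$:
$$w_{\min}\asymp\sqrt{\frac{V\log p}{T}}+s\,\frac{\log p}{T}\sqrt{\log\Big(1+\frac T{\log p}\Big)},$$
where
$$V\asymp\begin{cases}\big(\sigma^2+\sigma s\sqrt l+(k-l)s^2\big)/l,& l\le k,\\[2pt] \sigma^2/\min\{l,\;l-k+\sigma\sqrt l/s\},& l>k.\end{cases}$$
We give a polynomial-time method that attains the threshold and a lower bound for all methods. One nearly noiseless case, $|l-k|\le2$ with $\sigma^2<s^2/k$, is excluded. We also prove a lower bound for the pooled Lasso, so no sharper analysis of that estimator can reach our rate.

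**Table 1.** Order of $w_{\min}/\sqrt{(\log p)/T}$ for exact recovery, when $\sigma=s=1$ and $T\gtrsim k\log(ek)\log p$.

| | $l=k/2$ | $l=k$ | $l=2k$ |
|---|---|---|---|
| Wang and Honorio (2020), sufficient | $k^{9/2}$ | $k^{9/2}$ | $k^{9/2}$ |
| Pooled Lasso, necessary | $1$ | $1$ | $1$ |
| This paper, necessary and sufficient | $1$ | $k^{-1/4}$ | $k^{-1/2}$ |

The first row omits the third term in $\lambda$, which can only increase it.

## 2 Method

### 2.1 Problem setting

We observe $X_i\in\mathbb R^{l\times p}$ and
$$y_i=X_i(w^*+\Delta_i)+\epsilon_i,\qquad i=1,\dots,T.$$
Let $S=\operatorname{supp}(w^*)$, with $1\le k=|S|\le p/2$ and $p\ge16$. Fix a failure probability $\delta\le1/p$ and put $L=\log(1/\delta)$. The designs, perturbations and noises are mutually independent. We assume the following.

**(A1)** The $\Delta_i$ are i.i.d., centered and supported in $S$. Each entry is sub-Gaussian with variance proxy $s^2>0$, and the entries may be dependent. The noise entries are independent, centered and sub-Gaussian with proxy $\sigma^2>0$.

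**(A2)** The rows of the $X_i$ are i.i.d. copies of a vector $x$ with $x_S\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$. For $j\notin S$ we have $x_j=a_j^\top x_S+e_j$ with $\|a_j\|_1\le1-\gamma$, for some $\gamma\in(0,1]$. The vector $(e_j)$ is independent of $x_S$, and its entries are centered and sub-Gaussian with proxy $\kappa$.

**(A3)** Either $|l-k|\ge3$ or $\sigma^2\ge s^2/k$.

Constants $c,C,C_0,C_1,\dots$, and those in $\asymp$, depend only on $\kappa$ and $\gamma$. Unmarked norms are Euclidean or operator norms.

**Remark 2.1 (Assumptions).** (A2) holds for every Gaussian design with bounded eigenvalues and mutual incoherence. Neither $\Sigma$ nor the $a_j$ are known to the learner. Wang and Honorio state their theorem for sub-Gaussian designs that may vary between tasks, although their Appendix B also treats $e_j$ as independent. Our design assumption is therefore stronger than their stated one.

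Let $V$ be the positive root of the Marchenko–Pastur equation
$$lV^2-\big(\sigma^2+(k-l)s^2\big)V-\sigma^2s^2=0.$$
With $\varphi(u)=u\sqrt{\log(1+1/u)}$, define
$$\omega=\sqrt{\frac{VL}T}+s\,\varphi\Big(\frac LT\Big),\qquad \omega_{\rm est}=\sqrt{\Big(s^2+\frac{\sigma^2+ks^2}{l}\Big)\frac LT}.$$

### 2.2 Our method

Once a feature is known to be relevant, its random coefficient is only a nuisance. We therefore grow a set $A$ of selected features, and in each task we keep the directions of $\mathbb R^l$ that those features affect least. Put
$$D=\min\{l,\ |l-k|+\sigma\sqrt l/s\},\qquad d_0=\begin{cases}0,& l-k\ge\max\{3,D/2\},\\ \min\{l,\lceil D\rceil+2\},&\text{otherwise.}\end{cases}$$
Form three batches of $N=\lfloor T/3\rfloor$ tasks, each with $n=Nl$ rows.

**Pilot.** On the first batch, let $\tilde w$ minimize $\sum_i\|y_i-X_iw\|_1+C_1\sqrt{nL}\,\|w\|_1$. Start from $A=\operatorname{supp}(\tilde w)$.

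**Search.** Index the tasks of the second batch by $1,\dots,N$. Let $X$ and $X'$ be the stacked designs of the second and third batches. Repeat the following steps.

1. Set $d=\max\{l-|A|,d_0\}$ and $b^2=C_2d^2V(N+L)/L$. Let $U_i\in\mathbb R^{l\times d}$ hold orthonormal eigenvectors of $X_{i,A}X_{i,A}^\top$ for its $d$ smallest eigenvalues.
2. With $\psi(z)=z/\sqrt{1+\|z\|^2}$, compute $z_i=U_i^\top(y_i-X_i\tilde w)/b$ and $\psi_i=\psi(z_i)$. Let $R\in\mathbb R^{n\times N}$ be block diagonal with blocks $U_i\psi_i$, and put $F=\|R\|_F^2$.
3. Let $R'=-X'_A(X_A'^\top X'_A)^{-1}X_A^\top R$, and let $P'$ project onto the columns of $X'_A$. Define
$$\mathbf X=\begin{pmatrix}X\\X'\end{pmatrix},\quad \mathbf R=\begin{pmatrix}R\\R'\end{pmatrix},\quad \Pi=\begin{pmatrix}0&0\\0&I-P'\end{pmatrix},\quad \beta=\frac{\|\mathbf R\|_F^2}{n-|A|},\quad H=\mathbf R\mathbf R^\top-\beta\Pi.$$
4. Compute $q=\mathbf X^\top\mathbf R\mathbf 1$, $M=\mathbf X^\top H\mathbf X$ and $t=C_3(\sqrt{FL}+L)$. If $\max_j|q_j|>t$, add a maximizing $j$ to $A$. Otherwise, if $\max_{j,j'}|M_{jj'}|>t$, add a maximizing pair. Otherwise stop.

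Ties are broken lexicographically, and the search also stops if a step is undefined. The output $\hat S$ is the final set $A$, and $\hat w$ is the least-squares fit on $\hat S$ from all $T$ tasks.

The statistic $q$ detects a nonzero mean coefficient, and $M$ detects a large second moment. By construction,
$$\mathbf R^\top\mathbf X_A=0,\qquad H\mathbf X_A=0,\qquad\operatorname{tr}H=0.\tag{1}$$
Every round thus adds a new index. The method costs one linear program and at most $p+1$ rounds of linear algebra.

Several ingredients are borrowed. The pilot is the penalized least absolute deviation estimator of L. Wang (2013). Greedy selection under incoherence follows Tropp (2004) and Zhang (2009). The truncation scale $b$ follows Catoni (2012).

## 3 Main results

We begin with the upper bound.

**Theorem 3.1.** *Assume (A1)–(A3), $T\ge3$ and $Tl\ge C_0kL$. Put $\bar\omega=\omega_{\rm est}+s\sqrt k\,L^{3/2}/(Tl)$. With probability at least $1-\delta$:*

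1. *$\hat S\subseteq S$ and $\sum_{j\in S\setminus\hat S}(w_j^*)^2\le C^2|S\setminus\hat S|\,\omega^2$. In particular, $\hat S=S$ if $w_{\min}>C\omega$.*
2. *$\|\hat w-w^*\|_2\le C\sqrt k\,\bar\omega$. If $\hat S=S$, then $\|\hat w-w^*\|_\infty\le C\bar\omega$.*

**Remark 3.2 (Theorem 3.1).** At $\delta=1/p$, $\bar\omega$ is at most a constant times the penalty $\lambda$ of Wang and Honorio. Both of their conclusions therefore hold for our estimator, with the $\ell_2$ norm in place of the $\ell_\infty$ norm. Also, $\bar\omega\asymp\omega_{\rm est}$ if $k+l\ge L$ or $Tl\ge L^2$. Like their $\lambda$, our tuning parameters depend on $k,\sigma,s$.

For the lower bounds, let $\mathcal P(\mu)$ be the class of models satisfying (A1) with standard Gaussian design, $N(0,\sigma^2)$ noise and $w_{\min}\ge\mu$.

**Theorem 3.3.** *Assume (A3), and let $T\ge1$. For every estimator, each statement below holds for some model in $\mathcal P(\mu)$.*

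1. *If $\mu\le c\omega$, then $\mathbb P(\hat S\ne S)>\delta$.*
2. *If $k\ge2$ and $\mu\le c\big(\sqrt{V(\log p)/T}+s\varphi((\log k)/T)\big)$, then $\mathbb P(\hat S\neq S)\ge1/2$.*
3. *For every $\mu>0$, even if $S$ is known, $\mathbb P(\|\hat w-w^*\|_\infty\ge c\,\omega_{\rm est})>\delta$.*

Thus $\omega$ is the minimax threshold. When $\log k\asymp\log p$, part 2 shows that relaxing the failure probability from $1/p$ to $1/3$ does not change its order.

Inverting the threshold gives the number of tasks, with no side condition on $T$.

**Corollary 3.4.** *Assume (A3) and $\mu\le s+\sigma/\sqrt k$. The least $T$ for which $S$ can be recovered with probability $1-\delta$, over all models satisfying (A1), (A2) and $w_{\min}\ge\mu$, is*
$$T^*\asymp1+L\left[\frac V{\mu^2}+\frac s\mu\sqrt{\log\Big(1+\frac{s^2}{\mu^2}\Big)}\right].$$

Finally, pooling does not attain the threshold.

**Proposition 3.5.** *Let $k\ge2$, $\min\{p,T\}\ge C$, $Tl\ge Ck$ and $\mu\le c\sqrt{(\sigma^2+ks^2)(\log p)/(Tl)}$. There is a model in $\mathcal P(\mu)$ under which, for every fixed $\lambda>0$, the pooled Lasso has a solution with support $S$ with probability at most $1/2$.*

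## 4 Sketch of the proof of Theorem 3.1

We state four lemmas, proved in Appendices B–F, and deduce part 1 from them. Part 2 is proved in Appendix G.

"With high probability" (w.h.p.) means with probability at least $1-Ce^{-5L}$. Any fixed exponent can be obtained by enlarging constants. Since $p\le e^L$, union bounds over polynomially many events cost only constants. We choose $C_0$ last. For tasks in the second batch, put $\theta_i=w^*-\tilde w+\Delta_i$.

### 4.1 No false selection

**Lemma 4.1.** *W.h.p., $\operatorname{supp}(\tilde w)\subseteq S$. If $d_0>0$, then also $\sum_{i\le N}\|\theta_i\|^2\le CN(\sigma^2+ks^2)$.*

**Lemma 4.2.** *W.h.p., every set visited by the search lies in $S$, and every step is defined.*

### 4.2 What stopping implies

Suppose $l\approx k$. Each retained direction receives variance about $s^2d^2/l$ from the selected features. The effective variance per task is then about $\sigma^2/d+s^2d/l$, which explains the choice of $d_0$.

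The same data are used in every round. We can afford this because, for a set $A$ missing $m$ features, all our estimates hold with probability $1-Ce^{-10mL}$, and there are at most $e^{mL}$ such sets.

**Lemma 4.3.** *W.h.p., the following holds for every $A$ with $\operatorname{supp}(\tilde w)\subseteq A\subsetneq S$ at which all entries of $q$ and $M$ are at most $t$ in absolute value. With $m=k-|A|$, there are sets $I_j\subseteq\{1,\dots,N\}$ such that $|I_j^c|\le CL$ and*
$$\sum_{j\in S\setminus A}\Big[\Big(\sum_{i\in I_j}\theta_{ij}\Big)^2+L\sum_{i\in I_j}\theta_{ij}^2\Big]\le CmLV(N+L).\tag2$$
*If $d_0=0$, then also $|I_j^c|\le N/8+CmL/(l-k)$.*

### 4.3 From realized coefficients to their mean

**Lemma 4.4.** *For each constant $K$ there is $C_4$ with the following property. Let $N\ge C_4L$, and let $\xi_1,\dots,\xi_N$ be i.i.d. with mean $w$ and sub-Gaussian proxy $s^2$. W.h.p., every $I$ with $|I^c|\le KL$ satisfies*
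$$N|w|\le C\Big(\Big|\sum_I\xi_i\Big|+\Big(L\sum_I\xi_i^2\Big)^{1/2}+sL\sqrt{\log(N/L)}\Big).$$

Suppose the search stops at $A\subsetneq S$. For $j\in S\setminus A$ we have $\theta_{ij}=w_j^*+\Delta_{ij}$. If $N\ge C_4L$, then Lemma 4.4 and (2) give $\sum_{S\setminus A}(w_j^*)^2\le Cm\omega^2$.

Now let $N<C_4L$. Since $T\le5N$, we have $l\ge C_0k/(5C_4)>3k$, so $d_0=0$ by Lemma A.1. Also $mL/(l-k)\le10N/C_0$, so $|I_j|\ge N/2$. Combining $|I_j|(w_j^*)^2\le2\sum_{I_j}\theta_{ij}^2+2\sum_i\Delta_{ij}^2$ with (2) and (T5) below gives
$$\sum_{S\setminus A}(w_j^*)^2\le Cm(V+s^2)L/N\le Cm\omega^2,$$
because $\varphi(u)\asymp\sqrt u$ for $u\ge c$. This proves part 1.

## 5 Discussions

Selection can be much easier than estimation in this model. The rate $\omega_{\rm est}$ never falls below $s\sqrt{L/T}$, because variation between tasks obscures the mean of a coefficient. That same variation is evidence that the feature is relevant, and once the feature is selected its effect can largely be projected out. Pooling uses neither fact. For $l\le k/2$ this does not affect the rate, since then $\omega\asymp\omega_{\rm est}$. For larger $l$, Table 1 shows the cost. The distinction matters because the second stage of Wang and Honorio transfers only the support to a novel task.

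Three questions remain open.

- We treat only Gaussian relevant covariates. The inclusion $\hat S\subseteq S$ holds for sub-Gaussian $x_S$ by the same proof, but Lemma 4.3 uses Gaussianity.
- If (A3) fails, Theorem 3.1 still applies with $\sigma^2$ raised to $s^2/k$, but we have no matching lower bound.
- For coefficients much larger than $s+\sigma/\sqrt k$, we do not determine whether fewer than $kL/l$ tasks suffice.

## A Standard tools and the size of $V$

We use the following facts, for $x\ge1$.

**(T1) Hanson–Wright** (Vershynin, 2018, Theorem 6.2.1). If $\xi$ has independent centered entries with proxy $K^2$, then $|\xi^\top B\xi-\mathbb E\xi^\top B\xi|\le CK^2(\sqrt x\|B\|_F+x\|B\|)$ with probability at least $1-2e^{-x}$.

**(T2)** If $Y$ is a vector-valued $K$-Lipschitz function of a standard Gaussian vector, then $\|Y\|^2\ge\mathbb E\|Y\|^2-5K\sqrt{x\,\mathbb E\|Y\|^2}$ with probability at least $1-e^{-x}$. This follows from Gaussian concentration and $\operatorname{Var}\|Y\|\le K^2$.

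**(T3) Maurey–Pisier** (Pisier, 1986). A smooth function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{u(f-\mathbb Ef)}\le\mathbb Ee^{\pi^2u^2\|\nabla f\|^2/8}$ for all real $u$.

**(T4)** (Vershynin, 2018, Theorem 4.6.1). For a design with $n\ge C(k+L)$ rows, $\frac n2\Sigma\preceq X_S^\top X_S\preceq2n\Sigma$ w.h.p.

**(T5)** Jensen's inequality gives $\mathbb Ee^{\|\Delta_i\|^2/(4ks^2)}\le\sqrt2$. Hence, over any fixed $N'$ tasks, w.h.p.
$$\sum_i\|\Delta_i\|^2\le Cks^2(N'+L),\qquad\max_i\|\Delta_i\|^2\le Cks^2(L+\log N').$$
Likewise, $\max_j\sum_i\Delta_{ij}^2\le Cs^2(N'+L)$ w.h.p.

**Lemma A.1.** *$V$ has the order stated in Section 1, $V\ge\sigma^2/l$, and $\omega\le C\omega_{\rm est}$. Moreover:*

1. *If $d_0=0$, then $\sigma^2/(l-k)\le CV$.*
2. *If $d_0>0$, then $l\le3k$ and $\sigma^2/d_0+(\sigma^2+ks^2)d_0/l^2\le CV$.*
3. *If $d_0<l$ and $A\subsetneq S$, then $d\ge3$ and $k-|A|\le2d$.*

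*Proof.* Put $\rho=\sigma^2/s^2$ and $J=\sigma^2/V$. Then
$$J^2+(\rho+k-l)J=\rho l,\tag3$$
that is, $J(J-l+k)=\rho(l-J)$. Hence $l-k<J<l$.

Let $l>k$. Then $(J-l+k)^2\le\rho l$, so $J\le D$. Also $J\ge l/2$ or $J^2\ge\rho l/2$, so $J\ge D/3$. Thus $V\asymp\sigma^2/D$.

Let $l\le k$. The quadratic formula gives $V\asymp(\sigma^2+(k-l)s^2+\sigma s\sqrt l)/l$. This has order $(\sigma^2+ks^2)/l$ if $D=l$. If $D<l$, it has order $s^2D/l$, and then $k<2l$ and $D^2\ge\rho l$. In both cases $V\asymp\sigma^2/D+ks^2D/l^2$.

For every $l$, the quadratic formula gives $V\le(\sigma^2+ks^2+\sigma s\sqrt l)/l$. Since $\varphi(u)\le\sqrt u$, we get $\omega\le C\omega_{\rm est}$.

Part 1 follows from $D\le2(l-k)$.

For part 2, $d_0>0$ forces $l\le k+2$ or $l<2k$. By (A3), $D\ge1/\sqrt3$, so $D\le d_0\le7D$. This settles the case $l\le k$. If $l>k$, then either $l-k<D/2$, or $l-k\le2$ and $\rho l\ge1$. Either way $D\le3\sqrt{\rho l}$, so $ks^2D/l^2\le9\sigma^2/D$.

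For part 3, if $d_0=0$ then $d\ge k-|A|+3$. Otherwise $d_0\ge\max\{3,|l-k|\}$, and $k-|A|=(k-l)+(l-|A|)\le2d$. ∎

## B Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* In this proof $X,y$ denote the first batch, and $\lambda=C_1\sqrt{nL}$. We use a dual witness, as in Wainwright (2009). By linear programming duality, the problem restricted to $S$ has value $u^\top y$ for some $u$ with $\|u\|_\infty\le1$ and $\|X_S^\top u\|_\infty\le\lambda$.

Choose $u$ as a function of $(X_S,y)$, so that it is independent of the columns $e_j$. Then w.h.p. $|x_j^\top u|\le(1-\gamma)\lambda+C\sqrt{nL}<\lambda$ for all $j\notin S$. For every $w$,
$$\|y-Xw\|_1+\lambda\|w\|_1\ge u^\top y+\sum_j\big(\lambda|w_j|-w_jx_j^\top u\big),$$
so every minimizer is supported in $S$.

Now let $d_0>0$. Then $l\le3k$, so $N\ge L$. Put $h=\tilde w-w^*$ and $\eta=y-Xw^*$. Optimality gives
$$\|Xh\|_1\le2\|\eta\|_1+\lambda\sqrt k\|h\|.$$

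For an $n\times k$ standard Gaussian matrix $Z$, the variable $\sup_{\|v\|=1}\big|\|Zv\|_1-n\sqrt{2/\pi}\big|$ is $\sqrt n$-Lipschitz. Its mean is at most $4\sqrt{nk}$, by symmetrization and contraction. So w.h.p. $\|Xh\|_1\ge cn\|h\|$. Since $\lambda\sqrt k\le cn/2$, we get $\|h\|\le C\|\eta\|_1/n$.

The noise contributes at most $Cn\sigma$ to $\|\eta\|_1$, by (T1). Given the $\Delta_i$, the sum $\sum_i\|X_i\Delta_i\|_1$ has mean at most $Cl\sum\|\Delta_i\|$ and Lipschitz constant at most $C(l\sum\|\Delta_i\|^2)^{1/2}$. By (T5) it is w.h.p. at most $Cns\sqrt k$. Thus $\|h\|^2\le C(\sigma^2+ks^2)$, and (T5) for the second batch finishes the proof. ∎

*Proof of Lemma 4.2.* Work on the event (T4) for $X$ and $X'$. For $A\subseteq S$ all steps are defined and $X_A^\top X_A\preceq4X_A'^\top X'_A$, so $\|R'v\|\le2\|Rv\|$ for all $v$. The columns of $R$ are orthogonal with norms below $1$, and $F\le n$. Therefore
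$$\|\mathbf R\|^2\le5,\quad\|\mathbf R\|_F^2\le5F,\quad\|\mathbf R\mathbf 1\|^2\le5F,\quad\beta\le\frac{10F}n,\quad\|H\|\le10,\quad\|H\|_F^2\le75F.\tag4$$
Let $M^*=\max_{j,j'\in S}|M_{jj'}|$. For a column $\mathbf x_j$ of $\mathbf X$ with $j\in S$,
$$\|\mathbf R^\top\mathbf x_j\|^2=M_{jj}+\beta\|\Pi\mathbf x_j\|^2\le M^*+CF,\qquad\|H\mathbf x_j\|^2\le C(M^*+F).\tag5$$

Following Tropp and Gilbert (2007), consider the oracle search that maximizes over indices in $S$ only. It has at most $k+1$ rounds, and its matrices $\mathbf R,H$ are independent of the columns $\mathbf e_j$. So w.h.p., in all its rounds and for all $j,j'\notin S$ and $r\in S$,
$$|\mathbf e_j^\top\mathbf R\mathbf 1|\le C\sqrt{FL},\qquad|\mathbf e_j^\top H\mathbf x_r|\le C\sqrt{L(M^*+F)},\qquad|\mathbf e_j^\top H\mathbf e_{j'}|\le C(\sqrt{FL}+L).$$
The last bound is (T1) applied to $\mathbf e_j\pm\mathbf e_{j'}$. The means vanish because the entries are i.i.d. and $\operatorname{tr}H=0$.

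Substitute $\mathbf x_j=\mathbf X_Sa_j+\mathbf e_j$ and take $C_3$ large. For $j\notin S$ and any $j'$,
$$|q_j|\le(1-\tfrac\gamma2)\|q_S\|_\infty+\tfrac\gamma2t,\qquad|M_{jj'}|\le(1-\tfrac\gamma2)M^*+\tfrac\gamma2t.$$
For either statistic, if the maximum over $S$ is at most $t$, so are all other entries. If it exceeds $t$, all other entries are strictly smaller than it. By induction, the actual search coincides with the oracle search. ∎

## C Interference from the selected features

In Appendices C–E we condition on $\tilde w$ and the $\theta_i$, assumed to satisfy Lemma 4.1. Fix $A$ with $\operatorname{supp}(\tilde w)\subseteq A\subsetneq S$, and put $m=k-|A|$ and $x=10mL$. Each estimate below fails with probability at most $Ce^{-x}$, so w.h.p. they all hold for all such $A$ at once.

Gaussian regression gives
$$\mathbf X_{S\setminus A}=\mathbf X_AB+\mathbf W\Omega^{1/2},\qquad\mathbf W=\begin{pmatrix}W\\W'\end{pmatrix}.$$
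Here $\mathbf W$ is standard Gaussian and independent of $\mathbf X_A$, and the Schur complement $\Omega$ has eigenvalues in $[1/\kappa,\kappa]$. Let $G_i$ be $U_i^\top$ times the $i$th block of $W$. Then
$$z_i=h_i+G_iv_i,\qquad v_i=\Omega^{1/2}\theta_{i,S\setminus A}/b,\qquad h_i=U_i^\top(X_{i,A}\phi_i+\epsilon_i)/b,$$
where $\phi_i=\theta_{i,A}+B\theta_{i,S\setminus A}$ satisfies $\|\phi_i\|\le\kappa\|\theta_i\|$. Given $\mathbf X_A$ and the noise, the $G_i$ are independent $d\times m$ standard Gaussian matrices.

We use the Gaussian case of Theorem 1.6 of Wei (2017), which extends Szarek (1991). For $1\le j\le r$ and $u>1$, the $j$th smallest singular value of an $r\times r$ standard Gaussian matrix exceeds $Cuj/\sqrt r$ with probability at most $e^{-cuj}$.

**Lemma C.1.** *Fix $\phi$ and let $Y=\|U_i^\top X_{i,A}\phi\|^2$. If $d=l-|A|$, then $Y=0$. Otherwise $(\mathbb EY^d)^{1/d}\le Cd^3\|\phi\|^2/l^2$.*

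*Proof.* In the first case $U_i^\top X_{i,A}=0$. In the second, $d=d_0$. If $8d>l$, use $Y\le\|X_{i,A}\phi\|^2$ and the moments of $\chi^2_l$. So assume $8d\le l$, which implies $|A|\le k\le l+d$.

Write $X_{i,A}=Z\Sigma_{AA}^{1/2}$, and let $\tau>0$ be the $8d$th smallest eigenvalue of $ZZ^\top$. Embed $Z$ in a square Gaussian matrix of size $l+d$. By interlacing, $\sqrt\tau$ is at most the $9d$th smallest singular value of that matrix. Wei's bound gives $(\mathbb E\tau^{4d})^{1/(4d)}\le Cd^2/l$.

The eigenvalues retained by $U_i$ are at most $\kappa\tau$. With $\phi'=\Sigma_{AA}^{-1/2}\phi$, the singular value decomposition and $\Sigma_{AA}\preceq\kappa I$ give
$$Y\le2\kappa^2\tau^2\,\phi^\top(\kappa\tau I+X_{i,A}^\top X_{i,A})^{-1}\phi\le2\kappa^2\tau^2\,\phi'^\top(\tau I+Z^\top Z)^{-1}\phi'.$$
By rotation invariance we may take $\phi'$ along the first axis. Write $Z=(z,Z_-)$. Then
$$[(\tau I+Z^\top Z)^{-1}]_{11}=\frac1{\tau+\tau z^\top(\tau I+Z_-Z_-^\top)^{-1}z}\le\frac2\chi.$$
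Here $\chi$ is the squared norm of the projection of $z$ onto the bottom $8d$ eigenvectors of $Z_-Z_-^\top$, whose eigenvalues are at most $\tau$. Since $\chi\sim\chi^2_{8d}$, we have $\mathbb E\chi^{-2d}\le(4d)^{-2d}$. Cauchy–Schwarz completes the proof. ∎

**Lemma C.2.** *With probability at least $1-e^{-x}$,*
$$\Lambda:=\sum_i\min\{1,\|h_i\|^2\}\le\min\{N,L\}/8+x/d.$$

*Proof.* Let $\mu_i=(\mathbb E\|h_i\|^{2d})^{1/d}$. By (T1), the noise contributes at most $Cd\sigma^2/b^2$ to $\mu_i$. Lemmas C.1, 4.1 and A.1 then give
$$\sum_i\mu_i\le CNd^2V/b^2\le\min\{N,L\}/16$$
for large $C_2$. Since $e^{\min\{1,u\}}\le1+2u$ for $u\ge0$, independence and Minkowski's inequality give
$$\mathbb Ee^{d\Lambda}\le\prod_i(1+2\mu_i)^d\le e^{2d\sum\mu_i}.$$
Apply Markov's inequality. ∎

## D The truncated statistics

Assume $m\le2d$. Condition also on $\mathbf X_A$ and the noise, on the event of Lemma C.2, so that $\Lambda\le CL$. Define
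$$I_0=\{i:\|h_i\|\le1\},\qquad I=\{i\in I_0:d\|v_i\|^2\le1\},\qquad\Phi=\sum_{I_0}\min\{1,d\|v_i\|^2\}.$$
Then $|I^c|\le\Lambda+\Phi$. Let $\hat v_i$ be a unit vector with $v_i=\|v_i\|\hat v_i$, and put
$$g_i=G_i\hat v_i,\qquad\zeta_i=g_i^\top\psi_i,\qquad\alpha_i=\hat v_i^\top\Omega\hat v_i,\qquad\Xi=\sum_i\alpha_i(\zeta_i^2-\|\psi_i\|^2).$$
The columns of $W^\top R$ are the vectors $G_i^\top\psi_i$, so $\Xi\le\kappa\|W^\top R\|_F^2$.

**Lemma D.1.** *With probability at least $1-Ce^{-x}$:*

*(a) $F\le C(L+\Phi)$.*

*(b) If $d\ge3$, then $\Xi\ge c\,d\Phi-CmL$.*

*(c) If $\Phi\le KL$, then, with $C$ depending also on $K$,*
$$d^2\Big(\Big\|\sum_Iv_i\Big\|^2+L\sum_I\|v_i\|^2\Big)\le C\big(\|W^\top R\mathbf 1\|^2+L\|W^\top R\|_F^2+mL^2\big).$$

*Proof of (a).* For $0\le u\le d/4$, the chi-square moment generating function gives
$$\mathbb E\exp\Big(u\sum_I\|v_i\|^2\|g_i\|^2\Big)\le e^{2u\Phi}.\tag6$$
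So the sum in (6) is at most $2\Phi+4x/d$ with probability $1-e^{-x}$. Now use $F\le|I^c|+2\sum_I(\|h_i\|^2+\|v_i\|^2\|g_i\|^2)$ and $x/d\le20L$.

*Proof of (b).* Write $\psi^a$ for the coordinates of $\psi$, and $r(z)=\|z\|^2/(1+\|z\|^2)$. Differentiation gives
$$\sum_{a,a'}\partial_a\partial_{a'}(\psi^a\psi^{a'})(z)=\frac{d(d+1)-(4d+6)r+8r^2}{1+\|z\|^2}.$$
For $d\ge3$ the numerator decreases on $r\in[0,1]$, so it is at least $(d-1)(d-2)\ge2d^2/9$. Two Gaussian integrations by parts and Jensen's inequality give, for $i\in I_0$,
$$\mathbb E(\zeta_i^2-\|\psi_i\|^2)\ge\frac{2d^2\|v_i\|^2}{9(2+d\|v_i\|^2)}\ge\frac{2d}{27}\min\{1,d\|v_i\|^2\}.$$

Let $Z_0=\mathbb E\sum_{I_0}\alpha_i\|\psi_i\|^2$, and define $\Gamma$ by $Z_0+\Gamma=\mathbb E\sum_{I_0}\alpha_i\zeta_i^2$. Then $\Gamma\ge cd\Phi$ and $Z_0\le\kappa(\Lambda+\Phi)\le C(L+\Gamma)$.

The Jacobian of $\psi$ at $z$ has norm at most $(1+\|z\|^2)^{-1/2}$. For $i\in I_0$ it follows that
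$$\|\nabla_{g_i}\zeta_i\|\le1+\frac{\|z_i-h_i\|}{\sqrt{1+\|z_i\|^2}}\le3.$$
Apply (T2) to $(\sqrt{\alpha_i}\zeta_i)_{i\in I_0}$ and Bernstein's inequality to $\sum_{I_0}\alpha_i\|\psi_i\|^2$. The tasks outside $I_0$ contribute at least $-\kappa\Lambda$. Thus
$$\Xi\ge\Gamma-C\sqrt{x(L+\Gamma)}-Cx\ge\Gamma/2-Cx.$$

*Proof of (c).* By (b) if $d\ge3$, and by $\Phi\le KL$ if $d\le2$,
$$d^2\sum_I\|v_i\|^2\le d\Phi\le C(\|W^\top R\|_F^2+mL).\tag7$$
Let $e$ be a unit vector along $\sum_Iv_i$, and put $f=\sum_I(G_ie)^\top\psi_i$. Integration by parts gives $\mathbb Ef=d\sum_I\nu_i\,e^\top v_i$, where
$$\nu_i=\mathbb E\frac{1-r(z_i)/d}{\sqrt{1+\|z_i\|^2}},\qquad0\le1-\nu_i\le\min\{1,\tfrac32\mathbb E\|z_i\|^2\}.$$
Hence $\sum_I(1-\nu_i)^2\le\frac32(\Lambda+\Phi)\le CL$, and Cauchy–Schwarz gives
$$d\Big\|\sum_Iv_i\Big\|\le\mathbb Ef+C\sqrt{Ld\Phi}.$$

Next,
$$\|\nabla f\|^2\le3\Lambda+3\sum_I\|v_i\|^2(\|g_i\|^2+\|G_ie\|^2).$$
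Take $u=c\sqrt m$ and recall that $m\le2d$. Then (T3), Cauchy–Schwarz and (6) give $\mathbb Ee^{u(\mathbb Ef-f)}\le e^{Cu^2L}$. So $\mathbb Ef\le f+C\sqrt mL$ with probability $1-e^{-x}$.

Finally, $f\le\|W^\top R\mathbf 1\|+|I^c|^{1/2}\|W^\top R\|_F$ and $|I^c|\le CL$. These bounds and (7) prove (c). ∎

## E Proof of Lemma 4.3

The bounds (4) need only $X_A^\top X_A\preceq4X_A'^\top X_A'$. This event is determined by $\mathbf X_A$ and implied by (T4), so we may assume it when conditioning on $\mathbf X_A$.

**Removing the third batch.** The matrix $W'$ is independent of $\mathbf R$. By (T1) and (4), with probability $1-Ce^{-x}$,
$$\|W'^\top R'\|_F^2\le C(mF+x),\qquad\|W'^\top R'\mathbf 1\|^2\le CFx.$$
By (1), $\mathbf X_{S\setminus A}^\top\mathbf R=\Omega^{1/2}(W^\top R+W'^\top R')$. Suppose the search stops at $A$ and $F\le CL$. Then $t\le CL$, so the bound on $q$ and (5) give
$$\|W^\top R\mathbf 1\|^2+L\|W^\top R\|_F^2\le CmL^2.\tag8$$
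This implication does not require $m\le2d$.

**Case $d_0<l$.** Here $d\ge3$ and $m\le2d$. By (1),
$$\operatorname{tr}M_{S\setminus A,S\setminus A}=\|Y\|_F^2-\beta\|\Pi\mathbf W\Omega^{1/2}\|_F^2,\qquad Y=\Omega^{1/2}\mathbf W^\top\mathbf R.$$
By (T1), (4) and $F,L\le n$, the subtracted term is at most $\|\mathbf R\|_F^2\operatorname{tr}\Omega+Cm\sqrt{FL}$.

Now condition also on the $g_i$, which fixes $\mathbf R$. The vector $G_i^\top\psi_i$ is then Gaussian, with mean $\zeta_i\hat v_i$ and covariance $\|\psi_i\|^2(I_m-\hat v_i\hat v_i^\top)$. So $Y$ is a $\sqrt{5\kappa}$-Lipschitz function of the remaining Gaussian variables, with conditional second moment
$$\mathbb E\|Y\|_F^2=\|\mathbf R\|_F^2\operatorname{tr}\Omega+\Xi.$$
By (T2),
$$\operatorname{tr}M_{S\setminus A,S\setminus A}\ge\Xi-C\sqrt{x(mF+\Xi_+)}-Cm\sqrt{FL}.$$

If the search stops, the left side is at most $mt$, so $\Xi\le Cm(\sqrt{FL}+L)$. Lemma D.1(a,b) and $m\le2d$ yield
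$$d\Phi\le Cm(L+\sqrt{L\Phi})\le d\Phi/2+CmL.$$
Thus $\Phi\le CmL/d\le CL$ and $F\le CL$. Now (8) and Lemma D.1(c) give (2) with $I_j=I$, because $L^2b^2/d^2=C_2LV(N+L)$. Both bounds on $|I^c|$ follow from $|I^c|\le\Lambda+\Phi$ and Lemma C.2.

**Case $d_0=l$.** Now $U_i$ is an orthogonal matrix, so $b$ and $R$ do not depend on $A$. For each $j\in S\setminus A$, apply Appendix D to the set $S\setminus\{j\}$, which misses one feature. Write $W_j,\Phi_j,I_j$ for the resulting objects. By Lemmas 4.1 and A.1(2),
$$\Phi_j\le Cl\sum_i\|\theta_i\|^2/b^2\le CL.$$
Hence $|I_j^c|\le CL$ and $F\le CL$, so (8) holds for $A$.

By block inversion, the columns of $X_S\Sigma^{-1}$ indexed by $S\setminus A$ form the matrix $W\Omega^{-1/2}$. The vector $W_j$ is column $j$ divided by $(\Sigma^{-1})_{jj}^{1/2}$. Therefore
$$\sum_{j\in S\setminus A}(W_j^\top u)^2\le\kappa^2\|W^\top u\|^2\quad\text{for every }u.$$
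Summing Lemma D.1(c) over $j$ and using (8) proves (2). ∎

## F Proof of Lemma 4.4

Let $B=|w|+s\sqrt{2\log(N/L)}$, and let $\bar\xi_i$ be $\xi_i$ clipped to $[-B,B]$. The sub-Gaussian tail gives $\mathbb P(|\xi_i|>B)\le2L/N$ and $|\mathbb E\bar\xi_i-w|\le2BL/N$. So w.h.p. at most $CL$ values are clipped.

Put $v=\mathbb E\bar\xi_i^2$. Bernstein's inequality for $\bar\xi_i$ and for $\bar\xi_i^2$ gives, w.h.p.,
$$N|w|\le\Big|\sum_i\bar\xi_i\Big|+C\sqrt{NvL}+CBL,\qquad Nv\le2\sum_i\bar\xi_i^2+CB^2L.$$
On these events, every $I$ with $|I^c|\le KL$ satisfies
$$\sum_i\bar\xi_i^2\le\sum_I\xi_i^2+KLB^2,\qquad\Big|\sum_i\bar\xi_i\Big|\le\Big|\sum_I\xi_i\Big|+\Big(CL\sum_I\xi_i^2\Big)^{1/2}+KLB.$$
The second bound uses Cauchy–Schwarz over the clipped indices in $I$. Hence
$$N|w|\le\Big|\sum_I\xi_i\Big|+C\Big(L\sum_I\xi_i^2\Big)^{1/2}+C_KLB.$$
For $C_4\ge2C_K$, the term $C_KL|w|$ is absorbed on the left. ∎

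## G Bound on the estimation error

Here $X$ stacks all $n=Tl$ rows and $\eta=y-Xw^*$. Let $w^{\rm or}$ be the least-squares fit on $S$, and let $P_A$ project onto the columns of $X_A$.

Fix $j\in S$ and write $x_j=X_{S\setminus j}a+\alpha g$. Here $g$ is standard Gaussian and independent of $X_{S\setminus j}$, $\|a\|\le C$, and $\alpha\asymp1$. With $Q=I-P_{S\setminus j}$,
$$w_j^{\rm or}-w_j^*=\frac{g^\top Q\eta}{\alpha\,g^\top Qg},\qquad\eta=\eta^\circ+\alpha Eg.$$
The matrix $E$ is diagonal, with entry $\Delta_{ij}$ on the rows of task $i$. The vector $\eta^\circ$ has blocks $\epsilon_i+X_{i,S\setminus j}(\Delta_{i,S\setminus j}+a\Delta_{ij})$ and is independent of $g$.

Put $\mathsf S^2=\sum_i\|\Delta_i\|^2$ and $\mathsf M=\max_i\|\Delta_i\|$. By (T1), w.h.p. $g^\top Qg\ge n/4$ and
$$|g^\top Q\eta^\circ|\le C\sqrt L\|\eta^\circ\|\le C\big(\sigma\sqrt{nL}+\sqrt{lL}\,\mathsf S+L\mathsf M\big),$$
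$$|g^\top QEg|\le|\operatorname{tr}QE|+C\big(\sqrt{lL}\,\mathsf S+L\mathsf M\big).$$
The trace is a weighted sum of the $\Delta_{ij}$, with weights in $[0,l]$ that are independent of them. So it is w.h.p. at most $Csl\sqrt{TL}$ in absolute value.

Insert (T5), and use $kL\le n$ and $L^2\log T\le L^3+TL$. This gives $\|w^{\rm or}-w^*\|_\infty\le C\bar\omega$ w.h.p., which proves the claim for $\hat S=S$.

For any $\hat S\subseteq S$,
$$X(\hat w-w^*)=P_{\hat S}\eta-(I-P_{\hat S})X_{S\setminus\hat S}w^*_{S\setminus\hat S},$$
and $\|P_{\hat S}\eta\|\le\|P_S\eta\|=\|X(w^{\rm or}-w^*)\|$. By (T4) and part 1,
$$\|\hat w-w^*\|\le C\sqrt k(\bar\omega+\omega)\le C\sqrt k\,\bar\omega.\qquad∎$$

## H Proofs of Theorem 3.3 and Corollary 3.4

**Lemma H.1.** *Under (A3), an $l\times(k-1)$ standard Gaussian matrix $Z$ satisfies $\mathbb E\operatorname{tr}(\sigma^2I+s^2ZZ^\top)^{-1}\le6/V$.*

*Proof.* Let $\rho$ and $J$ be as in (3). Put $B=(\rho I+ZZ^\top)^{-1}$ and $u=\operatorname{tr}B$. Then $\operatorname{tr}(Z^\top BZ)=l-\rho u$, and Gaussian integration by parts gives
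$$\mathbb E(l-\rho u)=\mathbb E\big[(k-1)u-u(l-\rho u)-\|BZ\|_F^2\big].$$
Since $\|BZ\|_F^2\le u$, Jensen's inequality shows that $J_0=\rho\,\mathbb Eu$ satisfies
$$J_0^2+(\rho+k-l-2)J_0\le\rho l.$$

The function $f(v)=v+\rho+k-l-\rho l/v$ is increasing, with $f(J)=0$ and $f(J_0)\le2$. Also $f(6J)=5J+5\rho l/(6J)$. This exceeds $2$ in each possible case:

- If $l\ge k+3$, then $J\ge3$.
- If $l\le k-3$, then $\rho l/J\ge3$ by (3).
- Otherwise $\rho l\ge1/3$ by (A3), and the arithmetic–geometric mean inequality applies.

So $J_0\le6J$, which is the claim. ∎

We use Fano's inequality and the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2). The latter says that every test between two laws errs with probability at least $\frac14e^{-\rm KL}$ under one of them. Note that $L-\log4\ge L/2$. For parts 1 and 2 it suffices to treat each of the two terms of the threshold separately.

**The first term.** For $j=k,\dots,p$, let $w^*$ equal $\mu$ on $\{1,\dots,k-1,j\}$. Let $\Delta_i$ be $N(0,s^2I)$ on the first $k-1$ coordinates and zero elsewhere. The divergence between any two of these models is
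$$T\mu^2\,\mathbb E\operatorname{tr}(\sigma^2I+s^2ZZ^\top)^{-1}\le6T\mu^2/V.$$
If $\mu\le c\sqrt{VL/T}$, two of the models already force error above $\delta$. If $\mu\le c\sqrt{V(\log p)/T}$, Fano's inequality over all $p-k+1\ge9$ models gives error at least $1/2$.

**The second term.** For $u>0$ put $r=1-e^{-u}$. Let a task coefficient equal $\mu/r$ with probability $r$, and zero otherwise. Its mean is $\mu$. By Kearns and Saul (1998), it has sub-Gaussian proxy
$$\frac{\mu^2}{r^2}\cdot\frac{1-2r}{2\log((1-r)/r)},$$
read by continuity at $r=1/2$. This expression is $\asymp\mu^2/\varphi(u)^2$, as the limits $u\to0$ and $u\to\infty$ show. So the law is admissible when $\mu\le cs\varphi(u)$.

For part 1, take $u=L/(2T)$. Give this law to coordinate $k$ in one model and to coordinate $k+1$ in another, and fix the first $k-1$ coefficients at $\mu$. With probability $\sqrt\delta$ the random coefficient vanishes in all tasks, and then the data have the same law in both models. One of the two error probabilities is thus at least $\sqrt\delta/2>\delta$.

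For part 2, take $u=(\log k)/(2T)$. Draw $S$ uniformly, and give this law independently to all its coordinates. Some coordinate vanishes in all tasks with probability at least $1-e^{-\sqrt k}\ge3/4$. On that event, given all the coefficient vectors, $S$ is uniform over at least $9$ sets. The error is therefore at least $2/3$.

**Part 3.** Take $\Delta_{i,S}\sim N(0,s^2I)$. Compare $w^*=\mu\mathbf 1_S$ with the vector obtained by adding $2h$ to one coordinate. By symmetry among the columns, the divergence is
$$\frac{2Th^2}k\,\mathbb E\operatorname{tr}\big[X_{i,S}^\top(\sigma^2I+s^2X_{i,S}X_{i,S}^\top)^{-1}X_{i,S}\big]\le2Th^2\min\Big\{\frac1{s^2},\frac l{ks^2},\frac l{\sigma^2}\Big\}.$$
This is below $L/2$ for $h=c\,\omega_{\rm est}$. ∎

*Proof of Corollary 3.4.* Let $\chi(u)=1/\varphi(1/u)=u/\sqrt{\log(1+u)}$. Then $\chi(au)\ge\sqrt a\,\chi(u)$ for $a\ge1$, and $\chi(y\sqrt{\log(1+y^2)})\asymp y$ for $y>0$. So, up to constants, $\mu\gtrsim\omega$ holds exactly when $T/L$ exceeds the bracket in the corollary.

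By Theorems 3.1 and 3.3, it remains to check that the bracket is at least $ck/l$. If $\mu\le2\sigma/\sqrt k$, this follows from $V\ge\sigma^2/l$. Otherwise $\mu\le2s$. Then the second term suffices when $l\ge k/2$, and $V\ge ks^2/(2l)$ suffices when $l<k/2$. ∎

## I Proof of Proposition 3.5

Let $n=Tl$. The pooled Lasso minimizes $\|y-Xw\|^2/(2n)+\lambda\|w\|_1$. Take $S=\{1,\dots,k\}$, $A=S\setminus\{1\}$ and $w^*=\mu\mathbf 1_S$. Let $\Delta_{i1}=0$, and let $\Delta_{ij}=\pm s$ with independent uniform signs for $j\in A$. Then $\eta=y-Xw^*\sim N(0,\nu^2I_n)$, where $\nu^2=\sigma^2+(k-1)s^2$.

Wishart moments give $\mathbb E\|X_S^\top\eta\|^2\le n(l+k+1)\nu^2$. Hence, with probability at least $0.9$,
$$\tfrac n2I\preceq X_S^\top X_S\preceq2nI,\qquad\|\eta\|^2\le2n\nu^2,\qquad\|(I-P_S)\eta\|^2\ge n\nu^2/4.$$
Put $\lambda_0=\frac\nu4\sqrt{(\log p)/n}$, so that $\mu<\lambda_0/4$ for small $c$. Write $r_B(y)$ for the residual of the Lasso restricted to a set $B$. It is the projection of $y$ onto the convex set $\{v:\|X_B^\top v\|_\infty\le n\lambda\}$, so it is $1$-Lipschitz in $y$.

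**Case $\lambda\le\lambda_0$.** A solution with support $S$ requires $|x_j^\top r_S(y)|\le n\lambda$ for all $j\notin S$. On the event above, $\|r_S(y)\|\ge\nu\sqrt n/2$. So $p-k$ independent standard normal variables must all be at most $\frac12\sqrt{\log p}$ in absolute value. For large $p$ this has probability at most $0.1$.

**Case $\lambda>\lambda_0$.** Put $y^\circ=y-\mu x_1$. The vector $r_A(y^\circ)$ is independent of $x_1$, so $|x_1^\top r_A(y^\circ)|\le2\|r_A(y^\circ)\|$ with probability at least $0.95$. Splitting this vector along $P_A$ gives $\|r_A(y^\circ)\|^2\le2n\nu^2+2nk\lambda^2$ on the event above. Therefore
$$|x_1^\top r_A(y)|\le2\sqrt{2n\nu^2+2nk\lambda^2}+2n\mu<n\lambda.$$
The unique Lasso solution restricted to $S$ then has first coordinate zero, so no solution has support $S$. ∎
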